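\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\UEP}{\mathbb{P}^{\mathrm{exch}}}
\newcommand{\UCP}{\mathbb{P}^{\mathrm{ce}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact growth exponents for conformal e-testing\\ against Markov alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal e-testing gathers evidence against exchangeability by multiplying conformal e-values.
  We find how much evidence it can gather when the observations form a stationary Markov chain,
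  assuming that the transition density has a finite moment of order above 2
  and that the canonical correlations $s_1,s_2,\dots$ of consecutive observations are below 1.
  While the likelihood ratio grows exponentially in the number $N$ of observations,
  the best product of conformal e-values is, in probability, $N^{\gamma+o(1)}$,
  where $\gamma=\frac12\sum_j s_j^2/(1-s_j^2)$.
  Averaging $k$ products gains at most a power of $k$.
  For subexponential $k$ we find the best power for reversible chains with a bounded density
  and for Gaussian AR(1) processes.
  As a consequence, the known universality of conformal e-testing for binary sequences
  requires averaging exponentially many products.
\end{abstract}

\section{Introduction}

Vovk, Nouretdinov, and Gammerman \cite{VNG} proposed testing exchangeability
by means of the running product of conformal e-values,
which they call a conformal e-pseudomartingale.
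They prove two results about its efficiency.
One says that such a product can follow the likelihood ratio for some time after a changepoint
\cite[Proposition~8]{VNG}.
The other says that, for $N$ binary observations,
convex mixtures of such products match any test of exchangeability to within a factor of $N$
\cite[Proposition~4]{VNG}.
The mixtures in the second result have up to $2^N$ components.
It is natural to ask how much of this universality remains
for one product, or for a manageable number of them.

We answer this question for Markov alternatives,
which are, together with changepoints, the usual benchmark in this area.
For other methods they are easy.
Exponentially growing evidence is provided by the e-process of Ramdas et al.\ \cite{RRLK}
and by the batch e-variable of Vovk \cite{Vovk23} in the binary case,
and by the pairwise betting of Saha and Ramdas \cite{SR} in the binary and Gaussian AR(1) cases.
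Conformal test martingales, which are based on p-values,
stay close to the likelihood ratio in the binary experiments of \cite{VNG21}.
It is pointed out in \cite[Sect.~7]{VNG} that those martingales may look at earlier p-values
and that conformal e-pseudomartingales have no such memory.
To our knowledge, the cost of this restriction has not been determined.

We show that it reduces exponential growth to polynomial growth, and we find the exponent.
The result holds on any standard Borel observation space
for stationary chains whose transition density has a finite moment of order above 2
and whose maximal correlation is below 1.
Consider, for example, the binary chain that repeats its last bit with probability $0.6$,
which is the ``hard case'' of \cite{VNG21}.
Its likelihood ratio to the fair coin grows roughly as $e^{0.02N}$.
The best conformal e-pseudomartingale, designed with full knowledge of the chain,
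grows as $N^{1/48}$,
and the best mixture of $k=e^{o(N)}$ of them attains $N^{1/48}k^{1/2}$
(in probability, up to arbitrarily small changes in the exponents).

Section~\ref{sec:def} contains the definitions.
In Sect.~\ref{sec:online} we state the main result, which concerns a single conformal e-pseudomartingale.
Section~\ref{sec:batch} extends it to mixtures
and shows that the number of components in \cite[Proposition~4]{VNG} cannot be made subexponential.
Section~\ref{sec:conclusion} lists open questions.
The longer proofs are in the appendices.

\section{Conformal e-tests and Markov alternatives}
\label{sec:def}

The observations $Z_1,Z_2,\dots$ take values in a standard Borel space $\ZZ$.
Let $B_n$ be the bag (multiset) of $Z_1,\dots,Z_n$, and let $\pi_n$ be their empirical distribution.
We write $\mu f$ or $\mu(f)$ for $\int f\,\dd\mu$.

The following notions are those of \cite{VNG}, in a different notation.
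A \emph{conformal e-predictor} is a nonnegative measurable function $e(B,z)$
of a bag $B$ and an element $z$ of $B$
whose average over the elements of any bag, counted with multiplicities, is at most 1.
It is \emph{admissible} if this average always equals 1.
Its \emph{conformal e-pseudomartingale} is
\[
  S_N:=E_1\dots E_N,
  \qquad\text{where } E_n:=e(B_n,Z_n).
\]
For a fixed $N$, we call $S_N$, regarded as a function on $\ZZ^N$, a \emph{basic conformal e-test}.
A \emph{conformal e-test with $k$ components} is a convex combination of $k$ basic ones,
not necessarily distinct.
Its expectation under exchangeability is at most 1 \cite[Proposition~3]{VNG}.

From now on $Z_1,Z_2,\dots$ is a stationary Markov chain
with marginal distribution $\pi$ and transition kernel $P(x,\dd y)=p(x,y)\pi(\dd y)$,
and $\P$ and $\E$ refer to this chain.
We use $\|\cdot\|_r$ for the norm in $L^r(\pi)$ or $L^r(\pi\otimes\pi)$,
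$\ip{\cdot}{\cdot}$ for the pairing with respect to $\pi$,
and $L^2_0$ for the space of \emph{centred} functions $f\in L^2(\pi)$, those with $\pi f=0$.
The operator $Ph(x):=\int h(y)P(x,\dd y)$ and its adjoint $P^*$ preserve $L^2_0$.
The norm $\rho$ of $P$ on $L^2_0$ is the \emph{maximal correlation} between $Z_1$ and $Z_2$,
and $\rho=0$ means that the observations are IID.
Let us call the chain \emph{regular} if
\[
  0<\rho<1
  \qquad\text{and}\qquad
  \|p\|_r<\infty\text{ for some }r>2.
\]

For a regular chain, $P$ is a Hilbert--Schmidt operator.
Its nonzero singular values $\rho=s_1\ge s_2\ge\cdots$ on $L^2_0$
are the \emph{canonical correlations} between $Z_1$ and $Z_2$.
They come with orthonormal systems $(u_j)$ and $(v_j)$ in $L^2_0$
satisfying $Pv_j=s_ju_j$ and $P^*u_j=s_jv_j$.
Set
\begin{equation}\label{eq:gamma}
  \gamma:=\frac12\sum_j\frac{s_j^2}{1-s_j^2}\in(0,\infty).
\end{equation}
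The likelihood ratio of the chain to $\pi^N$ is $e^{I_PN+o(N)}$ a.s.,
where $I_P>0$ is the mutual information between $Z_1$ and $Z_2$.

\section{Markov alternatives in the online setting}
\label{sec:online}

Our main result identifies \eqref{eq:gamma} as the best exponent of growth.
The chain need not be reversible,
and the e-predictors are not assumed to be bounded or smooth.

\begin{theorem}\label{thm:online}
  Suppose the chain is regular.
  \begin{enumerate}
  \item[(a)]
    For any $\epsilon>0$ and any sequence of basic conformal e-tests $T_N$ on $\ZZ^N$,
    \[
      \P\bigl(T_N\ge N^{\gamma+\epsilon}\bigr)\to0
      \qquad(N\to\infty).
    \]
  \item[(b)]
    There is an admissible conformal e-predictor, depending on the chain,
    whose conformal e-pseudomartingale is positive and satisfies
    \[
      \frac{\ln S_N}{\ln N}\to\gamma\qquad\text{a.s.}
    \]
  \end{enumerate}
\end{theorem}

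Part (b) is proved in Appendix~\ref{app:linear} and part (a) in Appendix~\ref{app:upper}.
Part (a) implies that every conformal e-pseudomartingale has
$\liminf_N\ln S_N/\ln N\le\gamma$ a.s.
Since the sequence $T_N$ is arbitrary, the convergence in (a) is uniform over e-predictors.
Therefore the bound also holds if the e-predictor is chosen at random independently of the data.

\begin{example}\label{ex:binary}
  Let $\ZZ=\{-1,1\}$, let $\pi$ be uniform,
  and let $\E(Z_1Z_2)=c$ with $0<|c|<1$.
  Then $\gamma=c^2/(2(1-c^2))$.
  By Lemma~\ref{lem:linear} below, this exponent is attained by
  \[
    E_n:=1-\frac{c}{1+c}\,\bar Z_n\,(Z_n-\bar Z_n),
  \]
  where $\bar Z_n$ is the mean of $Z_1,\dots,Z_n$,
  and where we set $E_n:=1$ instead if $|c\bar Z_n/(1+c)|>1/4$.
  The hard and easy cases of \cite{VNG21} are $c=0.2$ and $c=0.8$.
  They give $\gamma=1/48$ and $\gamma=8/9$.
\end{example}

\begin{example}\label{ex:AR}
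  Let $(Z_n)$ be a stationary Gaussian AR(1) process with autocorrelation $c$, $0<|c|<1$.
  A Gaussian integral shows that $\|p\|_r<\infty$ exactly when $r<1+1/|c|$,
  and Mehler's expansion gives $s_j=|c|^j$.
  So the chain is regular, and
  \[
    \gamma=\frac12\sum_{j=1}^\infty\frac{c^{2j}}{1-c^{2j}}.
  \]
\end{example}

Let us explain informally where (a) comes from.
A conformal e-predictor solves a backward problem:
given $B_n$, it guesses which element arrived last.
In Example~\ref{ex:AR} the exact answer involves a sum over all $n!$ orderings of the bag,
and we never compute it.
Instead we compare it with the forward problem of predicting $Z_{n+1}$ from $B_n$.
The chain rule shows that the total backward gain, measured by Kullback--Leibler divergence,
is at most the total forward gain.
(Similar accounting of entropy increments is familiar from the theory of random walks on groups
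\cite{KV}.)
On the other hand, the best forward prediction is the best backward prediction passed through $P$,
and $P$ contracts divergences.
Bets that are linear in $\pi_n$ gain about $\gamma\ln N$ in both problems.
After their gains are subtracted,
the remaining backward gain is bounded by a fixed fraction of itself plus a small error,
and so is negligible.

The condition $\rho<1$ cannot be dropped.
The next proposition uses Witsenhausen's \cite{Wit} description of the case $\rho=1$.
Together with Theorem~\ref{thm:online},
it covers all irreducible stationary non-IID chains on finite spaces.

\begin{proposition}
  If $\ZZ$ is finite, the chain is irreducible, and $\rho=1$,
  then some conformal e-pseudomartingale grows exponentially a.s.
\end{proposition}

\begin{proof}
  There are nonconstant $u$ and $v$ such that $u(Z_n)=v(Z_{n+1})$ a.s.
  Taking level sets, we obtain $A,A'\subseteq\ZZ$
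  with $0<\pi(A)<1$ and $1_A(Z_n)=1_{A'}(Z_{n+1})$ a.s.
  The bag $B_n$ determines
  \[
    \sum_{i=1}^n\bigl(1_A(Z_i)-1_{A'}(Z_i)\bigr),
  \]
  which equals $1_A(Z_n)-1_{A'}(Z_1)$ a.s.
  Let $E_n$ be $1_A(Z_n)/\pi_n(A)$, $1_{A^c}(Z_n)/\pi_n(A^c)$, or $1$
  according as this sum is positive, negative, or zero.
  Almost surely, $\ln S_N/N$ tends to $-\pi(A)\ln\pi(A)$ if $Z_1\notin A'$
  and to $-\pi(A^c)\ln\pi(A^c)$ if $Z_1\in A'$.
\end{proof}

\section{Markov alternatives in the batch setting}
\label{sec:batch}

The value of mixing is governed by a different characteristic of the chain.
For $r\ge2$ put $r':=r/(r-1)$,
and call $r$ \emph{hypercontractive} if $\|Ph\|_r\le\|h\|_{r'}$ for all $h\in L^{r'}(\pi)$.
By the monotonicity of norms, such $r$ form an interval starting at 2.
Let $r_0$ be its supremum,
and let $r_1\le r_0$ be the supremum of the hypercontractive $r$ with $\|p\|_r<\infty$.
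The following fact is standard, and we include a short proof.

\begin{lemma}
  For a regular chain, $2<r_1\le r_0\le1+1/\rho$.
\end{lemma}

\begin{proof}
  Let $\rho_q$ be the norm of $h\mapsto Ph-\pi h$ as a map from $L^{q'}$ to $L^q$.
  We have $\rho_2=\rho$ and $\rho_r\le\|p-1\|_r<\infty$ for some $r>2$.
  By the Riesz--Thorin theorem, $(q-1)\rho_q\le1$ for all $q>2$ close enough to 2.
  Ricard and Xu \cite{RX} show that
  $\|h\|_t^2\ge(\pi h)^2+(t-1)\|h-\pi h\|_t^2$ for $1<t\le2$,
  with the reverse inequality for $t\ge2$.
  Since $q'-1=1/(q-1)$, for such $q$ we get
  \[
    \|Ph\|_q^2
    \le(\pi h)^2+(q-1)\rho_q^2\|h-\pi h\|_{q'}^2
    \le\|h\|_{q'}^2.
  \]
  Hence $r_1>2$.
  If $r$ is hypercontractive, take $h=1+t\phi$ with $\phi$ bounded and centred, and let $t\to0$.
  The second-order terms give $(r-1)\|P\phi\|_2^2\le(r'-1)\|\phi\|_2^2$,
  and so $\rho\le1/(r-1)$.
\end{proof}

We can therefore define positive finite constants $\delta_-\le\delta_+$ by
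\[
  \delta_-:=\frac{2}{r_0-2},
  \qquad
  \delta_+:=\frac{2}{r_1-2}.
\]
When they coincide we denote them by $\delta$.
They do coincide if $p$ is bounded, in particular if $\ZZ$ is finite.
In Examples~\ref{ex:binary} and~\ref{ex:AR},
the theorems of Bonami \cite{Bonami} and Nelson \cite{Nelson} say that,
for $1<t\le r$, $P$ is a contraction from $L^t$ to $L^r$ exactly when $c^2\le(t-1)/(r-1)$.
So in both examples $r_0=r_1=1+1/|c|$ and
\[
  \delta=\frac{2|c|}{1-|c|}.
\]

\begin{theorem}\label{thm:batch}
  Suppose the chain is regular.
  Let $\epsilon>0$, and let $k_1,k_2,\dots$ be positive integers.
  \begin{enumerate}
  \item[(a)]
    For any conformal e-tests $T_N$ on $\ZZ^N$ with $k_N$ components,
    \[
      \P\bigl(T_N\ge N^{\gamma+\epsilon}k_N^{\delta_++\epsilon}\bigr)\to0.
    \]
  \item[(b)]
    If the chain is reversible and $\ln k_N=o(N)$,
    there are conformal e-tests $T_N$ on $\ZZ^N$ with $k_N$ components such that
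    \[
      \P\bigl(T_N\ge N^{\gamma-\epsilon}k_N^{\delta_--\epsilon}\bigr)\to1.
    \]
  \end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:mixtures}.
For reversible regular chains with $\delta_-=\delta_+$ and subexponential $k$,
both exponents in $N^\gamma k^\delta$ are thus exact.
There is a precedent for $\delta$ in the theory of gambling with side information,
where the return on the first few bits is also a hypercontractivity constant \cite{EC,AGKN}.

Now we return to universality.
For $A\subseteq\{0,1\}^N$, let $\UEP(A)$ be the largest probability of $A$
under an exchangeable distribution.
Let $\UCP_k(A)$ be the infimum of the $\alpha$
for which some conformal e-test with $k$ components is at least $1/\alpha$ everywhere on $A$.
Proposition~4 of \cite{VNG} states that $\inf_k\UCP_k(A)\le N\,\UEP(A)$.

\begin{corollary}
  Fix a regular chain on $\{0,1\}$.
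  There are events $A_N\subseteq\{0,1\}^N$ with $\UEP(A_N)\le e^{-I_PN+o(N)}$
  such that, for each $\epsilon>0$ and all sufficiently large $N$,
  \[
    \UCP_k(A_N)\ge N^{-\gamma-\epsilon}k^{-\delta-\epsilon}
    \qquad\text{for all }k.
  \]
\end{corollary}

\begin{proof}
  Let $H$ be the entropy of $\pi$, so that $H-I_P$ is the entropy rate of the chain.
  Let $A_N$ consist of the sequences that have probability at least $e^{-(H-I_P+\epsilon_N)N}$
  and have at least $e^{(H-\epsilon_N)N}$ distinct rearrangements.
  If $\epsilon_N\to0$ slowly enough, the ergodic theorem gives $\P(A_N)\to1$.
  The first condition bounds the size of $A_N$,
  and the second bounds the probability of each of its elements under exchangeability.
  Together they give $\UEP(A_N)\le e^{-(I_P-2\epsilon_N)N}$.
  If the displayed inequality failed for some $k=k_N$ for infinitely many $N$,
  the tests witnessing this would contradict Theorem~\ref{thm:batch}(a).
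\end{proof}

In the hard case, $I_P>0.0201$ and $\delta=1/2$.
So even the weak form of universality $\UCP_k\le e^{o(N)}\,\UEP$
requires $k\ge e^{0.04N}$ for large $N$.
With polynomially many components,
there are exponentially unlikely events on which no conformal e-test
can guarantee more than polynomial evidence.

\section{Conclusion}
\label{sec:conclusion}

Against a regular Markov chain, a conformal e-pseudomartingale can be consistent,
but the best growth it can achieve in probability is polynomial, with exponent \eqref{eq:gamma}.
The exponential evidence available to conformal e-tests in this situation
comes from mixing exponentially many components.
The following questions are left open.
\begin{itemize}
\item
  Does Theorem~\ref{thm:online} hold whenever $\rho<1$ and $\|p\|_2<\infty$?
  These conditions are enough for $\gamma$ to be finite.
\item
  What is the exact exponent of $k$ for chains that are not reversible?
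  For them we have only the upper bound $\delta_+$.
\item
  Our optimal e-predictor depends on the chain.
  Which exponents can one e-predictor attain simultaneously against a family of chains?
\end{itemize}

\appendix
\section{Linear bets and the proof of Theorem~\ref{thm:online}(b)}
\label{app:linear}

The chain is regular throughout the appendices.
Since $\rho<1$, it is mixing, and in particular ergodic.
On $L^2_0$ define the bounded operator and the symmetric bilinear form
\[
  G:=\sum_{i\ge1}P^i,
  \qquad
  V(f,h):=\ip{f}{h}+\ip{f}{Gh}+\ip{h}{Gf}.
\]
We will use the martingale decomposition of Gordin and Lif\v{s}ic \cite{GL}:
for $h\in L^2_0$ and $n\ge2$,
\begin{equation}\label{eq:GL}
  h(Z_n)=\xi_n+Gh(Z_{n-1})-Gh(Z_n),
\end{equation}
where the $\xi_n:=(h+Gh)(Z_n)-Gh(Z_{n-1})$
are stationary ergodic square-integrable martingale differences.
Put $\ell_n:=(\ln\ln(n+2)/n)^{1/2}$.
Stout's law of the iterated logarithm \cite{Stout} for such differences
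gives $\sum_{i=2}^n\xi_i=O(n\ell_n)$ a.s.
By the Borel--Cantelli lemma, $Gh(Z_n)=o(\sqrt n)$ a.s.
Hence
\begin{equation}\label{eq:LIL}
  \pi_nh=O(\ell_n)\qquad\text{a.s.}
\end{equation}

Let us write $x_n\rightsquigarrow x$ if $\sum_{n=2}^Nx_n=(x+o(1))\ln N$ a.s.
The middle statement of the next lemma is a form of the quadratic strong law for martingales.

\begin{lemma}\label{lem:log}
  For bounded centred $f$, $h$, and $w$,
  \begin{align}
    \pi_{n-1}(f)\,h(Z_n)&\rightsquigarrow\ip{f}{Gh},\label{eq:log1}\\
    \pi_{n-1}(f)\,\pi_{n-1}(h)&\rightsquigarrow V(f,h),\label{eq:log2}\\
    \pi_{n-1}(f)\,\pi_{n-1}(h)\,w(Z_n)&\rightsquigarrow0.\label{eq:log3}
  \end{align}
  Replacing $\pi_{n-1}$ by $\pi_n$ adds $\ip{f}{h}$ to the limit in \eqref{eq:log1}
  and does not change the other two limits.
\end{lemma}

\begin{proof}
  Let $y_n$ be a bounded adapted sequence with $y_n=O(\ell_n)$ a.s.
  By \eqref{eq:GL} and summation by parts,
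  \begin{multline*}
    \sum_{n=2}^Ny_{n-1}h(Z_n)
    =\sum_{n=2}^N(y_n-y_{n-1})Gh(Z_n)\\
    +\sum_{n=2}^Ny_{n-1}\xi_n+y_1Gh(Z_1)-y_NGh(Z_N).
  \end{multline*}
  The last two terms are $o(\ln N)$ a.s.
  Since $\sum_n\ell_{n-1}^2\E\xi_n^2/\ln^2n<\infty$,
  the conditional variances of the terms of $\sum_ny_{n-1}\xi_n/\ln n$ have a finite sum a.s.
  So this series converges a.s.,
  and Kronecker's lemma gives $\sum_{n=2}^Ny_{n-1}\xi_n=o(\ln N)$.
  Therefore,
  \begin{equation}\label{eq:parts}
    y_{n-1}h(Z_n)-(y_n-y_{n-1})Gh(Z_n)\rightsquigarrow0.
  \end{equation}
  Note that $x_n/n\rightsquigarrow x$ whenever the Ces\`aro means of $x_n$ tend to $x$ a.s.,
  and that
  \begin{equation}\label{eq:increment}
    \pi_nf-\pi_{n-1}f=(f(Z_n)-\pi_{n-1}f)/n.
  \end{equation}
  Taking $y_n:=\pi_nf$ in \eqref{eq:parts} and using the ergodic theorem, we get \eqref{eq:log1}.
  Now take $y_n:=\pi_n(f)\pi_n(h)$, for which $y_n-y_{n-1}=O(\ell_n/n)$.
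  Applying \eqref{eq:parts} to $w$ in place of $h$, we get \eqref{eq:log3}.
  For the same $y_n$,
  \begin{multline*}
    ny_n-(n-1)y_{n-1}
    =\frac{f(Z_n)h(Z_n)}{n}\\
    +\frac{n-1}{n}\bigl(\pi_{n-1}(f)h(Z_n)+\pi_{n-1}(h)f(Z_n)-y_{n-1}\bigr).
  \end{multline*}
  The left-hand side sums to $O(\ln\ln N)$,
  and the factor $(n-1)/n$ can be dropped because $\sum_n\ell_n/n<\infty$.
  So \eqref{eq:log2} follows from \eqref{eq:log1}.
  The last statement follows from \eqref{eq:increment} and $y_n-y_{n-1}=O(\ell_n/n)$.
\end{proof}

A \emph{simple kernel} is a finite sum $b(x,y)=\sum_if_i(x)h_i(y)$
in which all $f_i$ and $h_i$ are bounded and centred.
Put $b_0:=0$.
For $n\ge1$ put $b_n:=\sum_i\pi_n(f_i)h_i$ if the uniform norm of this function is at most $1/4$,
and $b_n:=0$ otherwise.
By \eqref{eq:LIL}, a.s.\ the second case occurs finitely often and $\sup|b_n|=O(\ell_n)$.
Define
\[
  S^b_N:=\prod_{n=1}^N\bigl(1+b_n(Z_n)-\pi_nb_n\bigr),
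  \qquad
  W^b_N:=\prod_{n=1}^N\bigl(1+b_{n-1}(Z_n)\bigr).
\]
Since $b_n$ is determined by $B_n$,
$S^b$ is the conformal e-pseudomartingale of an admissible e-predictor with values in $[1/2,3/2]$.
Its forward counterpart $W^b$ will be needed in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:linear}
  Almost surely, $\ln S^b_N/\ln N\to\Lambda^-(b)$ and $\ln W^b_N/\ln N\to\Lambda^+(b)$, where
  \begin{align*}
    \Lambda^-(b)&:=-\sum_i\ip{h_i}{Gf_i}-\frac12\sum_{i,l}V(f_i,f_l)\ip{h_i}{h_l},\\
    \Lambda^+(b)&:=\sum_i\ip{f_i}{Gh_i}-\frac12\sum_{i,l}V(f_i,f_l)\ip{h_i}{h_l}.
  \end{align*}
  There are simple kernels with $\Lambda^-(b)$ arbitrarily close to $\gamma$,
  and $\Lambda^+(b)\le\gamma$ for every simple kernel.
\end{lemma}

\begin{proof}
  Use $\ln(1+x)=x-x^2/2+O(|x|^3)$.
  Terms of order $\ell_n^3$ are summable, and $\pi_nb_n=O(\ell_n^2)$.
  So the squares that we have to sum are $b_n(Z_n)^2$ and $b_{n-1}(Z_n)^2$.
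  Write $h_ih_l$ as $\ip{h_i}{h_l}$ plus a centred function
  and apply \eqref{eq:log2} and \eqref{eq:log3};
  this gives the double sums.
  The linear term of $\Lambda^+$ comes from \eqref{eq:log1},
  and that of $\Lambda^-$ from
  \[
    \pi_n(f)\bigl(h(Z_n)-\pi_nh\bigr)
    \rightsquigarrow
    \ip{f}{h}+\ip{f}{Gh}-V(f,h)=-\ip{h}{Gf}.
  \]

  For $w\in L^2_0$ we have $G(w-Pw)=Pw$ and $G^*(w-P^*w)=P^*w$.
  It follows that
  \begin{align*}
    V(w-Pw,w-Pw)&=\|w\|_2^2-\|Pw\|_2^2,\\
    V(w-P^*w,w-P^*w)&=\|w\|_2^2-\|P^*w\|_2^2.
  \end{align*}
  For the first $d$ singular values take
  $h_j:=u_j$ and $f_j:=-c_j(v_j-Pv_j)$, where $c_j:=s_j/(1-s_j^2)$.
  The expression for $\Lambda^-$ becomes
  \[
    \sum_{j\le d}\Bigl(c_js_j-\frac12c_j^2(1-s_j^2)\Bigr)
    =\frac12\sum_{j\le d}\frac{s_j^2}{1-s_j^2}.
  \]
  That expression is continuous in $f_j,h_j\in L^2_0$,
  so approximating them by bounded centred functions proves the claim about $\Lambda^-$.

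  For $\Lambda^+$, extend $(v_j)$ to an orthonormal basis of $L^2_0$;
  the added vectors satisfy $Pv_j=0$.
  As $\rho<1$, we can write $\sum_i\ip{h_i}{v_j}f_i=w_j-P^*w_j$ with $w_j\in L^2_0$.
  Expanding each $h_i$ in this basis gives
  \[
    \Lambda^+(b)=\sum_j\Bigl(\ip{w_j}{Pv_j}-\frac12\bigl(\|w_j\|_2^2-\|P^*w_j\|_2^2\bigr)\Bigr).
  \]
  The terms for the added vectors are nonpositive.
  With $z:=\ip{w_j}{u_j}$, any other term is at most
  $s_jz-\frac12(1-s_j^2)z^2\le s_j^2/(2(1-s_j^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}(b)]
  Take simple kernels $b^{(m)}$ with $\gamma_m:=\Lambda^-(b^{(m)})\to\gamma$.
  Choose $N_1<N_2<\cdots$ so that, with probability at least $1-2^{-m}$,
  \[
    \bigl|\ln S^{b^{(m)}}_n-\gamma_m\ln n\bigr|\le2^{-m}\ln n
    \qquad\text{for all }n\ge N_m.
  \]
  Set $E_n:=1$ for $n\le N_1$, and use the e-predictor of $b^{(m)}$ for $N_m<n\le N_{m+1}$.
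  Almost surely, the displayed property holds for all large $m$.
  Then, for every large $m_0$, $\ln S_N$ differs from
  \[
    \sum_{m\ge m_0}\gamma_m\bigl(\ln(N\wedge N_{m+1})-\ln(N\wedge N_m)\bigr)
    =(\gamma+o(1))\ln N
  \]
  by at most $2^{2-m_0}\ln N+O(1)$.
  It remains to let $m_0\to\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:online}(a) and~\ref{thm:batch}(a)}
\label{app:upper}

Fix $q\in(2,r_1)$ and put $a:=q'\in(1,2)$.
In this appendix $c$, $C$, $C_0$, and $C_1$ are positive constants
depending only on the chain and $q$; the first two may change from line to line.
Changing $p$ on a null set of $x$,
we may assume that $\kappa_x:=p(x,\cdot)-1$ belongs to $L^q(\pi)$ for every $x$.
Then $x\mapsto\kappa_x$ is a measurable map into a separable Banach space,
and $\int\|\kappa_x\|_q^q\,\pi(\dd x)<\infty$.
So it can be approximated in $q$th mean by maps taking finitely many values.

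\subsection*{Hypercontractivity at the empirical distribution}

The backward predictions are supported on the bag and may be singular with respect to $\pi$.
Our first task is to transfer hypercontractivity from $\pi$ to such measures.

For $r>1$ put $\psi_r(s):=|1+s|^r-1-rs\ge0$.
We have $\psi_q(s)\le C(s^2+|s|^q)$ and $|\psi_q'(s)|\le C(|s|+|s|^{q-1})$.
For centred $\phi\in L^a(\pi)$ we have $P\phi(x)=\ip{\kappa_x}{\phi}$.
Define
\[
  \omega_n:=\sup_\phi\frac{|\pi_n\psi_q(P\phi)-\pi\psi_q(P\phi)|}{\|\phi\|_a^2+\|\phi\|_a^q},
\]
where $\phi$ ranges over the nonzero centred elements of $L^a(\pi)$.
A countable dense set of $\phi$ suffices, so $\omega_n$ is a measurable function of $B_n$.
We claim that
\begin{equation}\label{eq:omega}
  \omega_n\to0\qquad\text{a.s.}
\end{equation}
Indeed, for $\kappa,\tilde\kappa\in L^q(\pi)$,
\[
  \frac{|\psi_q(\ip{\kappa}{\phi})-\psi_q(\ip{\tilde\kappa}{\phi})|}{\|\phi\|_a^2+\|\phi\|_a^q}
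  \le C\|\kappa-\tilde\kappa\|_q\bigl(1+\|\kappa\|_q+\|\tilde\kappa\|_q\bigr)^{q-1}.
\]
Apply this to $\kappa_x$ and a finite-valued approximation $\tilde\kappa_x$.
By H\"older's inequality, the $\pi$-integral of the right-hand side can be made arbitrarily small,
and by the ergodic theorem its $\pi_n$-integral converges to its $\pi$-integral.
For the finite-valued map, the analogue of \eqref{eq:omega}
follows from the convergence of finitely many frequencies.
This proves \eqref{eq:omega}.

\begin{lemma}\label{lem:hyper}
  There are $\eta\in(0,1/2)$ and $C_0$, depending only on the chain and $q$,
  with the following property.
  Suppose $\omega_n\le\eta$.
  Let $\sigma\le(1+\eta)\pi_n$ be a probability measure,
  and let $\tau$ be a probability measure
  whose density $\tilde g$ with respect to $\pi$ satisfies $|\tilde g-1|\le\eta$.
  Put $g:=\int p(x,\cdot)\sigma(\dd x)$ and $\Delta:=\|g-\tilde g\|_q$.
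  Then, for every probability measure $\mu$ and every Markov kernel $P'$ on $\ZZ$,
  \begin{multline}\label{eq:contraction}
    \KL(\mu P',\tau)\le(a-1)\KL(\mu,\sigma)\\
    +a\int\KL\bigl(P'(x,\cdot),P(x,\cdot)\bigr)\mu(\dd x)+C_0\Delta^2,
  \end{multline}
  where $\KL$ is the Kullback--Leibler divergence.
\end{lemma}

\begin{proof}
  We first show that, for all nonnegative $h\in L^a(\pi)$,
  \begin{equation}\label{eq:norm}
    X\le(1+C\Delta^2)Y^{q/a},
    \qquad\text{where } X:=\sigma\bigl((Ph)^q\bigr),\quad Y:=\tau(h^a).
  \end{equation}
  By homogeneity we may assume $\pi h=1$.
  Put
  \[
    \phi:=h-1,\quad t:=\|\phi\|_a,\quad y:=\|h\|_a\ge1,\quad
    m:=y^q-1,\quad D:=\ip{\tilde g-1}{\phi}.
  \]
  Then $|D|\le\eta\|\phi\|_1\le2\eta$.

  Let $m_0:=\pi\min(\phi^2,|\phi|^a)$.
  Since $\psi_a(s)\ge c\min(s^2,|s|^a)$ for $s\ge-1$,
  we have $m\ge y^a-1=\pi\psi_a(\phi)\ge cm_0$.
  Splitting $\phi$ according to whether $|\phi|\le1$ gives $t\le m_0^{1/2}+m_0^{1/a}$,
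  and hence $m\ge c\min(t^2,1)$.
  Also $t^q\le(2y)^q=2^q(1+m)$.
  Considering the cases $t\le1$ and $t>1$, we obtain
  \begin{equation}\label{eq:tm}
    t^2+t^q\le Cm.
  \end{equation}

  Fix $r\in(q,r_1)$ and define $\vartheta\in(0,1)$ by $1/q=1-\vartheta+\vartheta/r$.
  As $r$ is hypercontractive and $r'<a$,
  \[
    \|Ph\|_q\le\|Ph\|_1^{1-\vartheta}\|Ph\|_r^{\vartheta}\le y^\vartheta.
  \]
  Thus $\pi\psi_q(P\phi)=\|Ph\|_q^q-1\le(1+m)^\vartheta-1\le\vartheta m$.
  Using $\sigma\le(1+\eta)\pi_n$, $\omega_n\le\eta$, and \eqref{eq:tm}, we get
  \[
    X=1+q\ip{g-1}{\phi}+\sigma\psi_q(P\phi)
    \le1+qD+q\Delta t+(\vartheta+C\eta)m.
  \]
  In the other direction,
  $Y=1+aD+\tau\psi_a(\phi)\ge y^a+aD-\eta(y^a-1)$.
  Bounding the convex function $s\mapsto s^{q/a}$ below by its tangent at $y^a$ gives
  \[
    Y^{q/a}\ge y^q+qy^{q-a}D-\frac qa\eta\,(y^q-y^{q-a})
    \ge1+qD+(1-C\eta)m,
  \]
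  where we used $0\le y^{q-a}-1\le m$ and $|D|\le2\eta$.
  For $\eta$ small enough, these two bounds and \eqref{eq:tm} yield
  \[
    X-Y^{q/a}\le q\Delta t-\frac{1-\vartheta}{2}m\le q\Delta t-ct^2\le C\Delta^2.
  \]
  Since $Y\ge(1-\eta)y^a\ge1/2$, this proves \eqref{eq:norm}.

  The passage to \eqref{eq:contraction} is the known duality
  between norm inequalities and entropy inequalities \cite{AG,CC,Nair}.
  Assume that the right-hand side of \eqref{eq:contraction} is finite.
  Then $\mu\ll\sigma$ and $\nu:=\mu P'\ll\tau$.
  Put $h_0:=(\dd\mu/\dd\sigma)^{1/a}$, $h_1:=(\dd\nu/\dd\tau)^{1/a}$,
  and $F(x,z):=h_0(x)h_1(z)$.
  By H\"older's inequality and \eqref{eq:norm}, $(\sigma\otimes P)F\le e^{C\Delta^2}$.
  We apply the Gibbs inequality
  \begin{equation}\label{eq:Gibbs}
    \lambda(\ln F)\le\KL(\lambda,\lambda_0)+\ln\lambda_0(F),
  \end{equation}
  valid for probability measures $\lambda,\lambda_0$ and $F\ge0$,
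  to $\lambda:=\mu\otimes P'$ and $\lambda_0:=\sigma\otimes P$.
  It gives
  \[
    \frac{\KL(\mu,\sigma)+\KL(\nu,\tau)}{a}
    \le\KL(\mu,\sigma)+\int\KL\bigl(P'(x,\cdot),P(x,\cdot)\bigr)\mu(\dd x)+C\Delta^2,
  \]
  which is \eqref{eq:contraction}.
\end{proof}

\subsection*{Matching backward and forward bets}

Given simple kernels $b$ and $\tilde b$, define
\begin{gather*}
  \sigma_n:=(1+b_n-\pi_nb_n)\,\pi_n,
  \qquad
  \tau_n:=(1+\tilde b_{n-1})\,\pi,\\
  g_n:=\int p(x,\cdot)\,\sigma_n(\dd x),
  \qquad
  \Delta_n:=\|g_n-1-\tilde b_n\|_q.
\end{gather*}
The probability measures $\sigma_n$ and $\tau_n$
are the predictions for $Z_n$ that underlie $S^b$ and $W^{\tilde b}$.

\begin{lemma}\label{lem:match}
  For each simple kernel $b$ and each $\epsilon>0$ there is a simple kernel $\tilde b$ such that
  \[
    \liminf_{N\to\infty}\P\Bigl(\sum_{n=1}^N\Delta_n^2\le\epsilon\ln N\Bigr)\ge1-\epsilon.
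  \]
\end{lemma}

\begin{proof}
  Almost surely, for all large $n$,
  \[
    g_n-1=\pi_n(\kappa)+\sum_i\pi_n(f_i)\,\pi_n\bigl((h_i-\pi_nh_i)\kappa\bigr),
  \]
  where the integrals involving $\kappa$ take values in $L^q(\pi)$.
  The ergodic theorem extends to such integrals by finite-valued approximation,
  so the last factor tends to $\pi(h_i\kappa)=P^*h_i$ in $L^q(\pi)$ a.s.
  Put
  \begin{align*}
    \beta(x,y)&:=p(x,y)-1+\sum_if_i(x)P^*h_i(y),\\
    X_n&:=\Bigl\|\int(\beta-\tilde b)(x,\cdot)\,\pi_n(\dd x)\Bigr\|_q.
  \end{align*}
  Then $\Delta_n\le X_n+o(1)\sum_i|\pi_nf_i|$ for large $n$ a.s.
  By \eqref{eq:log2},
  \begin{equation}\label{eq:DeltaX}
    \sum_{n=1}^N\Delta_n^2\le2\sum_{n=1}^NX_n^2+o(\ln N)\qquad\text{a.s.}
  \end{equation}

  For centred $f\in L^q(\pi)$, hypercontractivity gives
  $\|Gf\|_q=\|P(f+Gf)\|_q\le\|f+Gf\|_2\le C\|f\|_q$.
  By \eqref{eq:GL} and Burkholder's inequality \cite[Theorem~2.10]{HH},
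  it follows that $\E|\pi_nf|^q\le Cn^{-q/2}\|f\|_q^q$.
  The function $\beta\in L^q(\pi\otimes\pi)$ is centred in each variable.
  So we can apply this bound to $f:=(\beta-\tilde b)(\cdot,y)$ and integrate over $y$, obtaining
  \[
    \E X_n^2\le(\E X_n^q)^{2/q}\le C\|\beta-\tilde b\|_q^2/n.
  \]
  Finally, $\|\beta-\tilde b\|_q$ can be made arbitrarily small.
  To see this, approximate $\beta$ by a finite sum of products of bounded functions
  and centre the sum in each variable;
  centring is a bounded operator that leaves $\beta$ unchanged.
  The lemma now follows from \eqref{eq:DeltaX} and Markov's inequality.
\end{proof}

\subsection*{A tail bound for all basic conformal e-tests}

Put $\theta:=(2-a)/a=(q-2)/q$.
It is important that the events $\Gamma_N$ below do not depend on the test.

\begin{proposition}\label{prop:tail}
  There is $C_1$ such that, for each $\epsilon>0$,
  there are events $\Gamma_N\subseteq\ZZ^N$ with $\liminf_N\P(\Gamma_N)\ge1-2\epsilon$
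  for which
  \begin{equation}\label{eq:tail}
    \P\bigl(\Gamma_N\cap\{\ln T\ge(\gamma+C_1\epsilon)\ln N+x\}\bigr)\le e^{-\theta x}
  \end{equation}
  for every basic conformal e-test $T$ on $\ZZ^N$ and every $x\ge0$.
\end{proposition}

\begin{proof}
  Set $C_1:=1+(3+C_0)/(2-a)$.
  Choose $b$ with $|\Lambda^-(b)-\gamma|<\epsilon$ by Lemma~\ref{lem:linear},
  and then $\tilde b$ by Lemma~\ref{lem:match}.
  By \eqref{eq:LIL} and \eqref{eq:omega},
  there is $n_0$ such that, with probability at least $1-\epsilon$,
  \begin{equation}\label{eq:good1}
    \omega_n\le\eta,\qquad\sup|b_n|\le\eta/2,\qquad\sup|\tilde b_n|\le\eta
  \end{equation}
  for all $n\ge n_0$.
  For $N\le n_0$ let $\Gamma_N:=\emptyset$.
  For $N>n_0$ let $\Gamma_N$ be the event that \eqref{eq:good1} holds for $n_0\le n\le N$ and
  \begin{gather}
    |\ln S^b_N-\gamma\ln N|\le\epsilon\ln N,
    \qquad
    \ln W^{\tilde b}_N\le(\gamma+\epsilon)\ln N,
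    \label{eq:good2}\\
    \sum_{n=1}^N\Delta_n^2\le\epsilon\ln N,
    \qquad
    n_0\ln2+\sum_{n<n_0}\ln p(Z_n,Z_{n+1})\le\epsilon\ln N.
    \label{eq:good3}
  \end{gather}
  Lemmas~\ref{lem:linear} and~\ref{lem:match} give $\liminf_N\P(\Gamma_N)\ge1-2\epsilon$.

  Let $A$ be the event in \eqref{eq:tail}; we may assume $\P(A)>0$.
  Let $R$ be the distribution of $(Z_1,\dots,Z_N)$ conditional on $A$,
  and let $\E_R$ be the corresponding expectation.
  Denote by $K_n$ the divergence of the distribution of $(Z_1,\dots,Z_n)$ under $R$
  from that under $\P$, so that $K_N=-\ln\P(A)$.
  Since $\E\ln^+p(Z_1,Z_2)\le\|p\|_2^2$, we have $\KL(R,\pi^N)<\infty$,
  and so all expected divergences below are finite.
  Under $R$, let $\mu_n$ be the conditional distribution of $Z_n$ given $B_n$,
  and let $\nu_n$ be its conditional distribution given $B_{n-1}$ (with $B_0$ empty).
  Put
  \[
    \Phi:=\sum_{n=1}^N\E_R\KL(\mu_n,\sigma_n),
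    \qquad
    \Psi:=\sum_{n=1}^N\E_R\KL(\nu_n,\tau_n).
  \]
  As $\sigma_n$ is determined by $B_n$ and $\tau_n$ by $B_{n-1}$,
  \begin{equation}\label{eq:split}
    \begin{aligned}
      \sum_{n=1}^N\E_R\KL(\mu_n,\pi_n)&=\Phi+\E_R\ln S^b_N,\\
      \sum_{n=1}^N\E_R\KL(\nu_n,\pi)&=\Psi+\E_R\ln W^{\tilde b}_N.
    \end{aligned}
  \end{equation}
  We now prove three inequalities.

  First, let $e$ be the e-predictor that defines $T$.
  Since $\pi_ne(B_n,\cdot)\le1$,
  \eqref{eq:Gibbs} gives $\mu_n\ln e(B_n,\cdot)\le\KL(\mu_n,\pi_n)$.
  Taking expectations, summing, and using \eqref{eq:split} and \eqref{eq:good2}, we get
  \begin{equation}\label{eq:one}
    \E_R\ln T\le\Phi+(\gamma+\epsilon)\ln N.
  \end{equation}

  Second, let $D_n$ be the divergence of the distribution of $B_n$ under $R$ from that under $\pi^N$.
  The pairs $(B_{n-1},Z_n)$ and $(B_n,Z_n)$ determine each other.
  Under $\pi^N$, the conditional distribution of $Z_n$ is $\pi$ given $B_{n-1}$
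  and is $\pi_n$ given $B_n$.
  Computing the divergence for this pair by the chain rule in two ways, we get
  \[
    D_{n-1}+\E_R\KL(\nu_n,\pi)=D_n+\E_R\KL(\mu_n,\pi_n).
  \]
  Sum over $n$ and use $D_0=0\le D_N$.
  By \eqref{eq:split} and \eqref{eq:good2},
  \begin{equation}\label{eq:two}
    \Phi\le\Psi+\E_R\ln\bigl(W^{\tilde b}_N/S^b_N\bigr)\le\Psi+2\epsilon\ln N.
  \end{equation}

  Third, we bound $\Psi$.
  We have $\tau_n\ge\pi/2$.
  By convexity, conditioning $Z_n$ on $(Z_1,\dots,Z_{n-1})$ instead of $B_{n-1}$
  can only increase its expected divergence from $\pi$.
  So the chain rule and \eqref{eq:good3} give
  \[
    \sum_{n=1}^{n_0}\E_R\KL(\nu_n,\tau_n)
    \le n_0\ln2+K_{n_0}+\E_R\sum_{n<n_0}\ln p(Z_n,Z_{n+1})
    \le K_{n_0}+\epsilon\ln N.
  \]
  For $n_0\le n<N$, the conditions \eqref{eq:good1} depend only on $B_n$ and hold $R$-a.s.
  Given $B_n$, apply Lemma~\ref{lem:hyper} with $\mu:=\mu_n$, $\sigma:=\sigma_n$, $\tau:=\tau_{n+1}$,
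  and with $P'(z,\cdot)$ the conditional distribution under $R$
  of $Z_{n+1}$ given $B_n$ and $Z_n=z$.
  Then $\mu P'=\nu_{n+1}$ and $\Delta=\Delta_n$.
  By convexity and the chain rule again,
  the integral in \eqref{eq:contraction} has expectation at most $K_{n+1}-K_n$.
  Hence
  \[
    \E_R\KL(\nu_{n+1},\tau_{n+1})
    \le(a-1)\E_R\KL(\mu_n,\sigma_n)+a(K_{n+1}-K_n)+C_0\E_R\Delta_n^2.
  \]
  Adding these bounds and using \eqref{eq:good3}, we get
  \begin{equation}\label{eq:three}
    \Psi\le(a-1)\Phi+aK_N+(1+C_0)\epsilon\ln N.
  \end{equation}

  Inequalities \eqref{eq:two} and \eqref{eq:three} give
  $(2-a)\Phi\le aK_N+(3+C_0)\epsilon\ln N$.
  Substituting this into \eqref{eq:one}, we obtain
  $\E_R\ln T\le(\gamma+C_1\epsilon)\ln N+K_N/\theta$.
  By the definition of $A$, this forces $K_N\ge\theta x$, which is \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:online}(a) and~\ref{thm:batch}(a)]
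  The former is the case $k_N=1$ of the latter.
  Since $1/\theta-1=2/(q-2)$,
  we can choose $q\in(2,r_1)$ and $\alpha\in(0,\theta)$ with $1/\alpha-1\le\delta_++\epsilon$.
  Apply Proposition~\ref{prop:tail} with any $\epsilon'\in(0,\epsilon/(2C_1))$ in place of $\epsilon$.
  Write $T_N=\sum_{j=1}^k\lambda_jT^{(j)}$, where $k:=k_N$ and the $T^{(j)}$ are basic,
  and put $Y_j:=1_{\Gamma_N}T^{(j)}N^{-\gamma-\epsilon/2}$.
  By \eqref{eq:tail}, $\P(Y_j\ge y)\le y^{-\theta}$ for $y\ge1$,
  whence $\E Y_j^\alpha\le\theta/(\theta-\alpha)$.
  As $\alpha<1$,
  \[
    \E\Bigl(\sum_j\lambda_jY_j\Bigr)^\alpha
    \le\sum_j\lambda_j^\alpha\,\E Y_j^\alpha
    \le\frac{\theta}{\theta-\alpha}\,k^{1-\alpha}.
  \]
  By Markov's inequality,
  \[
    \P\bigl(T_N\ge N^{\gamma+\epsilon}k^{1/\alpha-1}\bigr)
    \le1-\P(\Gamma_N)+\frac{\theta}{\theta-\alpha}\,N^{-\alpha\epsilon/2}.
  \]
  The upper limit of the right-hand side is at most $2\epsilon'$,
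  and $\epsilon'$ can be arbitrarily small.
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}(b)}
\label{app:mixtures}

We construct a bet on a block of observations that wins a large amount with a small probability.
Each component of the mixture will be a guess about the blocks on which this bet wins.

Choose $r>r_0$ with $2/(r-2)\ge\delta_--\epsilon$, and now put $a:=r'$.
Since $r$ is not hypercontractive,
duality gives $h_0,h_1\ge0$ with $\|h_0\|_a=\|h_1\|_a=1$ and $c:=\ip{h_0}{Ph_1}>1$.
Truncating them, adding a small constant, and renormalizing,
we may assume that they are bounded and bounded away from zero.
Let $\lambda$ be the probability measure
with density $F(x,y):=h_0(x)h_1(y)/c$ with respect to $\pi\otimes P$.
Its two marginals have densities $f_0$ and $f_1$ with respect to $\pi$
that are also bounded and bounded away from zero.
Put
\[
  H:=\KL(\lambda,\pi\otimes P),
  \qquad
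  I:=\pi(f_0\ln f_0)+\pi(f_1\ln f_1),
  \qquad
  J:=2H-I.
\]
Each of the two terms of $I$ is at most $H$, so $J\ge0$.
By \eqref{eq:Gibbs},
\[
  aH=\pi(f_0\ln h_0^a)+\pi(f_1\ln h_1^a)-a\ln c<I.
\]
Therefore $I>0$ and $J<(2/a-1)I=I(r-2)/r$.
Fix $\zeta>0$ so small that
\begin{equation}\label{eq:zeta}
  \frac{I-\zeta}{J+2\zeta}-1>\frac{2}{r-2}.
\end{equation}

Let $R$ be the distribution of the inhomogeneous Markov chain
in which all pairs $(Z_{2i-1},Z_{2i})$ and $(Z_{2i+1},Z_{2i})$ have distribution $\lambda$.
By reversibility, the densities of its transitions with respect to those of the original chain are,
alternately,
\[
  \frac{F(Z_{2i-1},Z_{2i})}{f_0(Z_{2i-1})}
  \qquad\text{and}\qquad
  \frac{F(Z_{2i+1},Z_{2i})}{f_1(Z_{2i})}.
\]
The expectations of their logarithms under $R$ add up to $J$.
The pairs $(Z_{2i-1},Z_{2i})$ form a stationary Markov chain under both $R$ and $\P$,
and the distributions of two consecutive pairs under $R$ and $\P$ have the same null sets.
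So the two chains of pairs have the same invariant sets,
and the chain of pairs is ergodic under $R$.
Put
\[
  U_L:=\prod_{i=1}^Lf_0(Z_{2i-1})f_1(Z_{2i}).
\]
By the ergodic theorem, $R$-a.s.\ we have $\ln U_L=IL+o(L)$,
and the log-likelihood ratio of $R$ to $\P$ for the first $2L$ observations is $JL+o(L)$.
Changing the measure, we obtain, for large $L$,
\[
  p_L:=\P\bigl(\ln U_L\ge(I-\zeta)L\bigr)\ge\tfrac12e^{-(J+\zeta)L}.
\]

Let $M:=\lceil e^{(J+2\zeta)L}\rceil$.
Divide time into \emph{blocks} of $2L$ steps, and the blocks into \emph{groups} of $M$ consecutive blocks.
Call a block \emph{winning} if $U_L$, evaluated on that block, is at least $e^{(I-\zeta)L}$.
By the Markov property, the correlation between functions of the $i$th and $j$th blocks
is at most $\rho^{|i-j|}$.
By Chebyshev's inequality, the probability that a given group has no winning block is at most
\[
  \frac{1+\rho}{1-\rho}\,\frac1{Mp_L},
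\]
which tends to 0 as $L\to\infty$.
Let $\bar U_i$ be the average of $U_L$ over the blocks of the $i$th group.
Since $|\ln\bar U_i|/L$ is bounded by a constant,
\[
  \E\ln\bar U_1\ge(I-\zeta)L-\ln M-o(L).
\]
In view of \eqref{eq:zeta}, we can fix $L$ so that
\begin{equation}\label{eq:gain}
  \E\ln\bar U_1>\frac{2}{r-2}\ln M.
\end{equation}

Put $m:=\lfloor\ln k_N/\ln M\rfloor$ and $n_m:=2LMm$.
As $\ln k_N=o(N)$, we have $n_m\le N$ for large $N$.
For each way of selecting one block in each of the first $m$ groups,
define an e-predictor as follows.
Inside the selected blocks use the normalized likelihood ratios of \cite[Sect.~6]{VNG}:
$E_n:=f_0(Z_n)/\pi_nf_0$ for odd $n$ and $E_n:=f_1(Z_n)/\pi_nf_1$ for even $n$.
At the other steps $n\le n_m$ set $E_n:=1$.
For $n>n_m$ use the e-predictor of Theorem~\ref{thm:online}(b),
whose e-pseudomartingale we denote by $S$.
Let $T_N$ be the average of the resulting $M^m\le k_N$ basic conformal e-tests.
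This average factorizes over the groups, and so
\[
  \ln T_N\ge\ln S_N
  +\Bigl(\sum_{i=1}^m\ln\bar U_i
  -\sum_{n=1}^{n_m}\bigl(|\ln\pi_nf_0|+|\ln\pi_nf_1|\bigr)-\ln S_{n_m}\Bigr).
\]
The expression in the large parentheses depends on $N$ only through $m$.
As $m\to\infty$, it is $m\,\E\ln\bar U_1+o(m)$ a.s.;
this follows from the ergodic theorem,
which also gives $\pi_nf_0\to1$ and $\pi_nf_1\to1$,
and from $\ln S_n=O(\ln n)$.
By \eqref{eq:gain}, it is a.s.\ at least $\frac2{r-2}m\ln M-O(1)$, uniformly in $m\ge0$.
Consequently,
\[
  \ln T_N\ge(\gamma-o(1))\ln N+\frac{2}{r-2}\ln k_N\qquad\text{a.s.},
\]
which proves Theorem~\ref{thm:batch}(b).

\end{document}
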